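\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Algorithm}[Theorem]{Algorithm}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\vi}{VI}
\DeclareMathOperator{\pr}{Pr}

\begin{document}

\title{\bf\Large Sharp Growth Thresholds for the Gradient Projection Method\\ with Strongly Pseudomonotone Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent{\bf Abstract.} We determine how fast a strongly pseudomonotone operator may grow if the gradient projection method, with stepsizes fixed in advance, is to converge from every starting point. First, we show that the question is equivalent to one about a scalar inequality. Second, we answer it for the stepsizes $k^{-p}$. The critical growth is $C\|x\|(\ln\|x\|)^q$ with $q=p/(2-2p)$ for $p\le\frac12$ and $q=p$ for $p\ge\frac12$. We find the critical constant $C$ and decide the borderline cases. Finally, for every growth bound $g$ such that $g(r)/(r\ln r)$ is non-decreasing, we find the best asymptotic rate of convergence over all stepsize sequences, up to a constant factor. The rate $k^{-1/2}$ survives exactly up to the growth $r\ln r$. For $g(r)=r(\ln r)^q$ with $q>1$ the best rate is $\sqrt{\ln k}\,k^{-1/(4q-2)}$.
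\end{quote}

\section{Introduction}

The gradient projection method (GPM) for a variational inequality (VI) uses one value of the operator and one projection per iteration. With non-summable diminishing stepsizes it needs no line search, and all its parameters are chosen before the computation starts.

Khanh and Vuong \cite{khanh-vuong} proved that this method converges for strongly pseudomonotone and Lipschitz continuous operators. Kha and Khanh \cite{kha-khanh} replaced Lipschitz continuity by boundedness on the constraint set and estimated the rate for the stepsizes $k^{-p}$. They also showed that the stepsizes $1/k$ can diverge for $F(x)=2^{|x|}x$ \cite[Example 4.8]{kha-khanh}. Between bounded and exponential growth, two facts are familiar from stochastic approximation. Linear growth is harmless (see \cite{robbins-siegmund} and \cite[Section 3]{asi-duchi}). For $F(x)=x^3$, all stepsizes with $\lambda_{k+1}\ge\lambda_k/4$ diverge from distant starting points \cite[Example 1]{asi-duchi}. Superlinear operators are therefore usually treated by changing the method, for instance by normalizing the steps \cite{hai,vankov} or by restarting \cite{amp}.

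We leave the method unchanged and ask: \emph{how fast may the operator grow, and what does this growth cost in speed?}

For the stepsizes $k^{-p}$ the threshold lies above linear growth by a power of the logarithm. The formula for this power changes at $p=\frac12$, and we obtain a necessary and sufficient condition that includes the constant (Theorem \ref{thm:pseries}). For regular stepsizes in general, the limit on the growth bound $g$ is the condition $\int^\infty dr/g(r)=\infty$ (Theorem \ref{thm:integral}). Beyond this limit convergence is still possible, using the harmonic sequence with long blocks of terms deleted. We compute the resulting rate and prove that no other choice has a better order (Theorem \ref{thm:rate}). To our knowledge, earlier convergence theorems for these problems with prescribed stepsizes require either at most linear growth or boundedness of the iterates.

Section 2 fixes the notation. Section 3 gives the reduction to a scalar inequality and the examples on which the method fails. The growth thresholds are proved in Section 4 and the optimal rates in Section 5. Section 6 compares the results with related works, and Section 7 lists open questions.

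\section{Preliminaries}

Let $K$ be a non-empty closed convex subset of a real Hilbert space $H$, let $\pr_K$ be the projection onto $K$, and let $F\colon K\to H$. A solution of $\vi(K,F)$ is a point $x^*\in K$ with $\langle F(x^*),x-x^*\rangle\ge0$ for all $x\in K$. A number $\gamma>0$ is fixed throughout. The operator $F$ is \emph{strongly pseudomonotone} with modulus $\gamma$ if
$$\langle F(y),x-y\rangle\ge0\implies\langle F(x),x-y\rangle\ge\gamma\|x-y\|^2,\quad\forall x,y\in K.$$
Then there is at most one solution. This property holds if $F$ is \emph{strongly monotone}, that is, if $\langle F(x)-F(y),x-y\rangle\ge\gamma\|x-y\|^2$ on $K$. As in \cite{kha-khanh}, no continuity is assumed.

A positive sequence $\{\lambda_k\}$ is called \emph{admissible} if $\lambda_k\to0$ and $\sum\lambda_k=\infty$.

\begin{Algorithm}\label{alg} (see \cite[Algorithm 4.3]{kha-khanh}) Given an admissible sequence $\{\lambda_k\}$ and $x_1\in K$, put
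$$x_{k+1}=\pr_K(x_k-\lambda_kF(x_k)),\quad k\ge1.$$
\end{Algorithm}

We always write $r_k=\|x_k-x^*\|$. Since $\pr_K$ is non-expansive and $\langle F(x_k),x_k-x^*\rangle\ge\gamma r_k^2$, we have the inequality of \cite[Theorem 4.5]{kha-khanh}:
\begin{equation}\label{basic}
r_{k+1}^2\le(1-2\gamma\lambda_k)r_k^2+\lambda_k^2\|F(x_k)\|^2.
\end{equation}

\begin{Definition}
A \emph{growth function} has the form $g(r)=rL(\ln r)$, where $L\colon[1,\infty)\to(0,\infty)$ is non-decreasing and unbounded. The class $\cP(g)$ consists of all solvable problems $\vi(K,F)$, in all Hilbert spaces, such that
\begin{enumerate}
\item[(a)] $F$ is strongly pseudomonotone with modulus $\gamma$ and bounded on bounded subsets of $K$;
\item[(b)] $\|F(x)\|\le g(\|x-x^*\|)$ for all $x\in K$ outside some bounded set.
\end{enumerate}
An admissible sequence \emph{solves} $\cP(g)$ if $r_k\to0$ for every problem in $\cP(g)$ and every $x_1\in K$.
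\end{Definition}

Only the values of $g$ near infinity matter. The following standard argument shows that the method can fail in just one way.

\begin{Lemma}\label{lem:dichotomy}
For a problem in $\cP(g)$ and an admissible sequence, either $r_k\to0$ or $r_k\to\infty$.
\end{Lemma}

\begin{proof}
Suppose that $r_k\le\rho$ for infinitely many $k$, where $\rho>0$. Let $G$ bound $\|F\|$ on $\{x\in K:\|x-x^*\|\le\rho\}$, and let $0<\varepsilon\le\rho^2$. For large $k$ we have $2\gamma\lambda_k<1$ and $\lambda_kG^2\le2\gamma\varepsilon$. If also $r_k\le\rho$, then \eqref{basic} gives
$$r_{k+1}^2-\varepsilon\le(1-2\gamma\lambda_k)(r_k^2-\varepsilon),$$
and in particular $r_{k+1}\le\rho$. Hence the displayed inequality holds for all large $k$. Since $\sum\lambda_k=\infty$, we get $\limsup r_k^2\le\varepsilon$.
\end{proof}

\section{Reduction to a scalar inequality}

For $u\ge1$ and for $k$ so large that $2\gamma\lambda_k<1$, put
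$$\Delta_k(u)=\tfrac12\ln\left(1-2\gamma\lambda_k+\lambda_k^2L(u)^2\right).$$
This is a non-decreasing function of $u$. We call $\{z_k\}$ an \emph{escape sequence} if
\begin{equation}\label{escape}
z_k\to\infty\quad\text{and}\quad z_{k+1}-z_k\le\Delta_k(z_k)\ \text{ for all large }k.
\end{equation}

We first show that \eqref{basic} can be an equality along a whole trajectory, whatever the growth. The device of revealing one new coordinate at each step comes from the classical lower bounds for subgradient methods \cite[Section 3.2.1]{nesterov}.

\begin{Lemma}\label{lem:orthant}
Let $K$ be the non-negative orthant of $\ell^2$, and let $\sigma\colon[0,\infty)\to[0,\infty)$ satisfy $\sigma(0)=0$. There is an operator $F\colon K\to\ell^2$, strongly monotone with modulus $\gamma$, such that $x^*=0$, $\|F(x)\|^2\le\gamma^2\|x\|^2+\sigma(\|x\|)^2$ on $K$, and
\begin{equation}\label{exact}
r_{k+1}^2=\max\{1-\gamma\lambda_k,0\}^2\,r_k^2+\lambda_k^2\sigma(r_k)^2,\quad\forall k\ge1,
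\end{equation}
whenever $x_1$ has finite support.
\end{Lemma}

\begin{proof}
For $x\in K$ let $d(x)$ be the unit vector $e_i$, where $i$ is the first index at which $x$ vanishes. If there is no such index, let $d(x)=0$. Put $F(x)=\gamma x-\sigma(\|x\|)d(x)$. Then $F(0)=0$, and the bound on $\|F(x)\|$ follows from $\langle d(x),x\rangle=0$. For $x,y\in K$,
$$\langle F(x)-F(y),x-y\rangle=\gamma\|x-y\|^2+\sigma(\|x\|)\langle d(x),y\rangle+\sigma(\|y\|)\langle d(y),x\rangle\ge\gamma\|x-y\|^2.$$
The projection onto $K$ takes the positive part of each coordinate, and $x_k$, $d(x_k)$ have disjoint supports. Therefore
$$x_{k+1}=\max\{1-\gamma\lambda_k,0\}\,x_k+\lambda_k\sigma(r_k)d(x_k).$$
By induction every $x_k$ has finite support. Thus $\|d(x_k)\|=1$ and \eqref{exact} holds.
\end{proof}

\begin{Theorem}\label{thm:reduction}
An admissible sequence solves $\cP(g)$ if and only if there is no escape sequence. If there is one, then $r_k\to\infty$ for some starting point of a strongly monotone problem in $\cP(g)$ with $x^*=0$ and $F(x)=\gamma x$ near $0$.
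\end{Theorem}

\begin{proof}
If $r_k\not\to0$ for some problem and starting point, then $r_k\to\infty$ by Lemma \ref{lem:dichotomy}. By \eqref{basic}, $\{\ln r_k\}$ is an escape sequence.

Conversely, let $\{z_k\}$ be an escape sequence. Choose $R\ge e$ with $L(\ln R)\ge2\gamma$. Apply Lemma \ref{lem:orthant} with $\sigma(r)=0$ for $r<R$ and $\sigma(r)=\sqrt{g(r)^2-\gamma^2r^2}$ for $r\ge R$. The resulting problem is in $\cP(g)$. Choose $k_0$ so that $2\gamma\lambda_k<1$, $z_k\ge\ln R$ and the inequality in \eqref{escape} hold for $k\ge k_0$. We have $r_{k+1}\ge\lambda_k\sigma(r_k)$, and $\sigma(r)\to\infty$ as $r\to\infty$. Hence the starting point $x_1=te_1$ gives $\ln r_{k_0}\ge z_{k_0}$ when $t$ is large. If $k\ge k_0$ and $\ln r_k\ge z_k$, then by \eqref{exact}
$$\ln r_{k+1}=\ln r_k+\Delta_k(\ln r_k)\ge z_k+\Delta_k(z_k)\ge z_{k+1}.$$
Thus $r_k\to\infty$.
\end{proof}

The operator just used is discontinuous and acts in infinite dimensions. On the logarithmic scale, an arbitrarily small change of the constants removes both features.

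\begin{Proposition}\label{prop:plane}
Let $g(r)=Cr(\ln r)^q$ with $C,q>0$. Suppose that an escape sequence exists when $\gamma$ and $C$ are replaced by some $\gamma'>\gamma$ and $C'\in(0,C)$. Then $r_k\to\infty$ for some starting point of a problem in $\cP(g)$ with $K=H=\R^2$ and $F$ locally Lipschitz. If $q<1$, then $F$ can be taken strongly monotone.
\end{Proposition}

\begin{proof}
Let $J$ be the rotation by a right angle. For $R>e^q$ put
$$\beta(r)=C'(\ln\max\{r,R\})^q,\qquad F(x)=\gamma'x+\beta(\|x\|)Jx.$$
Then $F(0)=0$, and $\|F(x)\|\le g(\|x\|)$ for large $\|x\|$. At a point with $\|x\|=r\ne R$, the Jacobian of $x\mapsto x/\beta(\|x\|)$ is symmetric with eigenvalues $1/\beta$ and $(1-r\beta'/\beta)/\beta$. Both are at least $(1-q/\ln R)/\beta(r)$. Since $J$ is skew, integration along the segment from $y$ to $x$ gives
$$\left\langle\frac{F(x)}{\beta(\|x\|)}-\frac{F(y)}{\beta(\|y\|)},\,x-y\right\rangle\ge\frac{\gamma'(1-q/\ln R)}{\beta(\rho)}\|x-y\|^2,\qquad\rho=\max\{\|x\|,\|y\|\}.$$
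Suppose that $\langle F(y),x-y\rangle\ge0$. Then
$$\langle F(x),x-y\rangle\ge\gamma'\left(1-\frac q{\ln R}\right)\frac{\beta(\|x\|)}{\beta(\rho)}\|x-y\|^2.$$
The quotient $\beta(\|x\|)/\beta(\rho)$ equals $1$ unless $\rho=\|y\|>R$. In that case
$$\gamma'\rho^2=\langle F(y),y\rangle\le\langle F(y),x\rangle\le(\gamma'+\beta(\rho))\rho\|x\|,$$
so $\ln\|x\|\ge\ln\rho-\ln(1+C'(\ln\rho)^q/\gamma')$. Hence the quotient tends to $1$ as $R\to\infty$, uniformly over such pairs $x,y$. For large $R$, therefore, $F$ is strongly pseudomonotone with modulus $\gamma$.

The Jacobian of $F$ differs from $\gamma'I+\beta J$ by a matrix of norm $r\beta'(r)$. If $q<1$, this norm is at most $C'q(\ln R)^{q-1}$, which is below $\gamma'-\gamma$ for large $R$. Then $F$ is strongly monotone.

Finally, $r_{k+1}^2=r_k^2\left((1-\gamma'\lambda_k)^2+\lambda_k^2\beta(r_k)^2\right)$. So any given $r_{k_0}$ can be made arbitrarily large, and the induction in the proof of Theorem \ref{thm:reduction} gives $\ln r_k\ge z_k$ for all large $k$.
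\end{proof}

\section{Growth thresholds for the gradient projection method}

Let $\lambda_k=k^{-p}$ with $p\in(0,1]$. Define positive numbers $q_p$ and $C_p$ by
\begin{align*}
q_p&=p, & C_p^2&=\inf_{w>0}\frac{e^{2w}-1}{w^{2p}} &&\text{if }p>\tfrac12,\\
q_p&=\frac p{2-2p}, & C_p^2&=\inf_{w>0}\frac{2\gamma+2(1-p)w}{w^{2q_p}} &&\text{if }p\le\tfrac12.
\end{align*}
The infimum is attained unless $p=\frac12$. For example, $C_{1/2}=1$ and $C_1\approx2.485$.

\begin{Theorem}\label{thm:pseries}
Let $g(r)=Cr(\ln r)^q$ with $C,q>0$. The sequence $\{k^{-p}\}$ solves $\cP(g)$ if and only if one of the following holds:
\begin{enumerate}
\item[{\rm(a)}] $q<q_p$;
\item[{\rm(b)}] $q=q_p$ and $C<C_p$;
\item[{\rm(c)}] $p=q=\frac12$ and $C=1$.
\end{enumerate}
\end{Theorem}

The class $\cP(g)$ increases with $(q,C)$ in the lexicographic order. It is thus enough to treat $q=q_p$, and by Theorem \ref{thm:reduction} we must decide whether an escape sequence exists. We use the following lemma.

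\begin{Lemma}\label{lem:bounded}
Let $\varphi\colon(0,\infty)\to[0,\infty)$ satisfy $\varphi(w)\le\theta w$ with $\theta\in(0,1)$, and $\varphi(w)=O(w^{1+\varepsilon})$ as $w\to0$ with $\varepsilon>0$. Every positive sequence with $z_{k+1}\le z_k+\varphi(z_k/k)$ for large $k$ is bounded.
\end{Lemma}

\begin{proof}
From $z_{k+1}\le(1+\theta/k)z_k$ we get $z_k/k=O(k^{\theta-1})$. Hence $z_{k+1}/z_k\le1+O(k^{-1-\varepsilon(1-\theta)})$, and the product of these bounds converges.
\end{proof}

\subsection{The case $p\in(\frac12,1]$}

\begin{proof}[Proof of Theorem \ref{thm:pseries} for $p>\frac12$]
Put $\varphi(w)=\frac12\ln(1+C^2w^{2p})$. Since $\lambda_kL(u)=C(u/k)^p$,
$$\varphi(u/k)-O(k^{-p})\le\Delta_k(u)\le\varphi(u/k)$$
uniformly in $u$. If $C<C_p$, then $\varphi(w)<w$ for all $w>0$. The quotient $\varphi(w)/w$ tends to $0$ at $0$ and at $\infty$, so its supremum is less than $1$. As $2p>1$, Lemma \ref{lem:bounded} excludes escape sequences.

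Let $C=C_p$, and let $w_0$ attain the infimum defining $C_p$. The function $w-\varphi(w)$ has its minimum $0$ at $w_0$, so $\varphi(w_0)=w_0$ and $\varphi'(w_0)=1$. For $z_k=w_0k+\sqrt k$ we obtain
$$\Delta_k(z_k)=w_0+k^{-1/2}+O(k^{-p}),\qquad z_{k+1}-z_k\le w_0+\tfrac12k^{-1/2}.$$
Thus $\{z_k\}$ is an escape sequence. This also settles $C>C_p$.
\end{proof}

\subsection{The case $p\in(0,\frac12]$}

\begin{proof}[Proof of Theorem \ref{thm:pseries} for $p\le\frac12$]
Put $\psi(w)=\frac12C^2w^{2q}-\gamma$. Since $2q(1-p)=p$,
\begin{equation}\label{psi}
\Delta_k(wk^{1-p})=\tfrac12\ln\left(1+2k^{-p}\psi(w)\right)\le k^{-p}\psi(w).
\end{equation}

Let $p<\frac12$ and $\theta=C^2/C_p^2<1$. The definition of $C_p$ gives $\psi(w)\le\theta(1-p)w$. An escape sequence would satisfy $z_{k+1}\le(1+\theta(1-p)/k)z_k$, and so $z_k/k^{1-p}\to0$. Since $\psi(0)<0$, it would be eventually decreasing by \eqref{psi}, which is impossible.

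Let $p<\frac12$ and $C=C_p$. At a point $w_0$ attaining the infimum, $\psi(w_0)=(1-p)w_0$ and $\psi'(w_0)=1-p$. For $z_k=(w_0+k^{-p/2})k^{1-p}$, formula \eqref{psi} and the concavity of $z_k$ in $k$ give
\begin{align*}
k^p\Delta_k(z_k)&=(1-p)w_0+(1-p)k^{-p/2}+O(k^{-p}),\\
k^p(z_{k+1}-z_k)&\le(1-p)w_0+\left(1-\tfrac{3p}2\right)k^{-p/2}.
\end{align*}
Thus $\{z_k\}$ is an escape sequence, which also settles $C>C_p$.

Now let $p=\frac12$. If $C>1$, choose $w>0$ with $\psi(w)>w/2$. By \eqref{psi}, $z_k=w\sqrt k$ is an escape sequence. If $C\le1$, an escape sequence would satisfy
$$z_{k+1}\le\left(1+\frac1{2k}\right)z_k-\frac\gamma{\sqrt k}.$$
Let $P_k=\prod_{i<k}(1+\frac1{2i})$, so that $P_k=O(\sqrt k)$. Then $z_{k+1}/P_{k+1}\le z_k/P_k-c/k$ for some $c>0$ and all large $k$. This forces $z_k<0$ eventually, a contradiction.
\end{proof}

\begin{Remark}
The constant $C_p$ depends continuously on $\gamma$. Hence, if $q>q_p$, or if $q=q_p$ and $C>C_p$, Proposition \ref{prop:plane} gives divergence for a locally Lipschitz operator on $\R^2$.
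\end{Remark}

\subsection{Other regular stepsizes}

We call an admissible sequence \emph{regular} for $g$ if $\lambda_kL(k)$ has a limit in $[0,\infty]$. The growth that such sequences can handle is described by the integral in Wintner's global existence theorem for differential equations \cite{wintner}.

\begin{Theorem}\label{thm:integral}
Suppose that $L(u)/u$ is non-decreasing and $L(2u)\le2^\alpha L(u)$ for all $u\ge1$, where $\alpha\ge1$. Then $\cP(g)$ is solved by some regular sequence if and only if $\int^\infty dr/g(r)=\infty$.
\end{Theorem}

\begin{proof}
The substitution $r=e^u$ shows that the integral diverges exactly when $\sum1/L(k)=\infty$. If the series converges, every admissible sequence has $\limsup\lambda_kL(k)=\infty$. For a regular one, $\lambda_kL(k)\to\infty$, and then $z_k=k$ is an escape sequence.

If the series diverges, then $\lambda_k=\varepsilon/L(k)$ is admissible and regular for every $\varepsilon>0$. The hypotheses give $L(wk)/L(k)\le\max\{w,(2w)^\alpha\}$ whenever $wk\ge1$. Hence $\Delta_k(u)\le\varphi(u/k)$, where
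$$\varphi(w)=\tfrac12\ln\left(1+\varepsilon^2\max\{w,(2w)^\alpha\}^2\right).$$
We have $\varphi(w)\le2^\alpha\varepsilon w$ for $w\le1$, and $\varphi(w)\le\alpha\ln(1+2\varepsilon^{1/\alpha}w)\le2\alpha\varepsilon^{1/\alpha}w$ for $w\ge1$. Also $\varphi(w)=O(w^2)$ at $0$. For small $\varepsilon$, Lemma \ref{lem:bounded} excludes escape sequences.
\end{proof}

Thus regular stepsizes can handle the growth $r\ln r\ln\ln r$, but not $r\ln r(\ln\ln r)^2$.

\section{Rate of convergence}

We now allow all admissible sequences. In this section
$$L(u)=uW(u),\quad\text{that is,}\quad g(r)=r\ln r\cdot W(\ln r),$$
where $W\colon[0,\infty)\to(0,\infty)$ is an \emph{arbitrary} non-decreasing function. Starting from $v_0=0$, define
$$W_n=W(v_n),\qquad\ell_n=\ln(e+W_n),\qquad v_{n+1}=v_n+\ell_n,$$
and put
$$\kappa_n=v_nW_n^2,\qquad\nu(k)=\min\{n:\kappa_n\ge k\}.$$
Roughly speaking, $n$ steps that are useful near the solution push a distant trajectory out to $\ln r=v_n$. Stepsizes of order $1/\kappa_n$ are then needed to stop it, and they delay further progress for about $\kappa_n$ iterations.

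The size of $F$ near the solution is measured by
$$M=\inf_{\rho>0}\ \sup\{\|F(x)\|:x\in K,\ \|x-x^*\|\le\rho\}.$$

\begin{Theorem}\label{thm:rate}
There are constants $c_1,c_2>0$, depending only on $\gamma$ and $W$, with the following properties.
\begin{enumerate}
\item[{\rm(i)}] There is a decreasing admissible sequence such that, for every problem in $\cP(g)$ and every starting point,
$$\limsup_{k\to\infty}\sqrt{\nu(k)}\,\|x_k-x^*\|\le c_2M.$$
\item[{\rm(ii)}] For every admissible sequence there are a strongly monotone problem in $\cP(g)$ with $M\le1$ and a starting point such that
$$\limsup_{k\to\infty}\sqrt{\nu(k)}\,\|x_k-x^*\|\ge c_1.$$
\end{enumerate}
\end{Theorem}

We record some facts for the proof. Since $1\le\ell_0\le\ell_1\le\cdots$,
\begin{equation}\label{vfacts}
n\le v_n\le n\ell_n,\qquad v_{n+j}\ge v_n+j\ell_n.
\end{equation}
For the same reason $v_n/n$, and hence $\kappa_n/n$, is non-decreasing. So $\nu$ is non-decreasing and unbounded, and $\nu(jk)\le j\nu(k)$ for all positive integers $j,k$. In particular,
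\begin{equation}\label{nufacts}
\nu(i)\le\nu(1)\,i\quad\text{and}\quad\nu(i)\le\frac{2i}b\,\nu(b),\qquad\forall i\ge b\ge1.
\end{equation}

\subsection{The upper bound}

\begin{Lemma}\label{lem:apriori}
There is a positive integer $D$, depending only on $\gamma$, such that if $\lambda_k\le1/(\gamma k)$ for all $k$, then every escape sequence satisfies $z_k\le v_{Dk}$ for large $k$.
\end{Lemma}

\begin{proof}
For large $k$, let $n=m_k$ be the least index with $z_k\le v_n$. By \eqref{vfacts}, $L(v_n)\le n\ell_nW_n\le ne^{2\ell_n}$. Hence
$$\Delta_k(z_k)\le\ln\left(1+\frac{ne^{2\ell_n}}{\gamma k}\right)\le2\ell_n+\ln\left(1+\frac2\gamma\right)+\frac n{2k}.$$
Put $D_0=3+\ln(1+2/\gamma)$. Using $\ell_n\ge1$ and \eqref{vfacts}, we get $m_{k+1}\le m_k+D_0+m_k/(2k)$. Equivalently,
$$m_{k+1}-2D_0(k+1)\le\left(1+\frac1{2k}\right)(m_k-2D_0k).$$
Therefore $m_k\le2D_0k+O(\sqrt k)$, and any integer $D>2D_0$ will do.
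\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}{\rm(i)}]
Put
$$B(n)=\max\left\{n,\left\lceil2\kappa_{2Dn}/\gamma^2\right\rceil\right\},\qquad b_1=3,\qquad b_{j+1}=B(b_j^2).$$
Since $\kappa_n/n$ is non-decreasing, there is an integer $A_0$ with $B(n)\le\kappa_{A_0n}$ for all $n\ge1$. Thus $\nu(B(n))\le A_0n$. Let $i_1<i_2<\cdots$ be the integers in the disjoint blocks $[b_j,b_j^2)$, and set
\begin{equation}\label{steps}
\lambda_k=\frac1{\gamma\,i_k}.
\end{equation}
Then $i_k\ge k$, and block $j$ contributes at least $\gamma^{-1}\ln b_j$ to $\sum\lambda_k$. So the sequence is admissible.

\medskip\noindent\emph{Convergence.} Suppose that $\{z_k\}$ is an escape sequence. Take $j$ large, let $n=b_j^2$, and let $k$ be the index with $i_k=B(n)$. Then $k\le n$, so $z_k\le U:=v_{Dn}$ by Lemma \ref{lem:apriori}. Since $2U\le v_{2Dn}$, we have $L(2U)^2\le2U\kappa_{2Dn}$. For every $l\ge k$ with $z_l\le2U$ it follows that
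$$z_{l+1}-z_l\le\tfrac12\lambda_l^2L(2U)^2\le U\kappa_{2Dn}\lambda_l^2.$$
On the other hand,
$$\sum_{l\ge k}\lambda_l^2\le\frac2{\gamma^2B(n)}\le\frac1{\kappa_{2Dn}}.$$
By induction $z_l\le2U$ for all $l\ge k$, a contradiction. By Theorem \ref{thm:reduction}, the sequence \eqref{steps} solves $\cP(g)$.

\medskip\noindent\emph{Rate.} Fix a problem, a starting point and $\mu>M^2/\gamma^2$. Since $r_k\to0$, we have $\|F(x_k)\|^2\le\gamma^2\mu$ and $r_k^2\le\mu$ for large $k$. Consider a late block $[b,b^2)$. Write $a_i=r_k^2$ when $i_k=i$ is in this block, and let $a_{b^2}$ be the squared error after its last step. By \eqref{basic}, $a_{i+1}\le(1-2/i)a_i+\mu/i^2$, and so
$$i(i-1)a_{i+1}\le(i-1)(i-2)a_i+\mu.$$
Summing and using $b\ge3$, we obtain
\begin{equation}\label{block}
a_i\le\frac{(b-1)(b-2)a_b+\mu(i-b)}{(i-1)(i-2)}\le\frac{b^2}{i^2}a_b+\frac\mu i,\qquad b\le i\le b^2.
\end{equation}
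With $n=b^2$, the squared error at the end of the block is thus at most $2\mu/n$. Now apply \eqref{block} to the next block, which starts at $B(n)$. For $i=i_k$ in that block, \eqref{nufacts} gives
$$\nu(k)r_k^2\le\nu(i)\left(\frac{B(n)^2}{i^2}\cdot\frac{2\mu}n+\frac\mu i\right)\le(4A_0+\nu(1))\mu.$$
Letting $\mu$ decrease to $M^2/\gamma^2$ proves (i).
\end{proof}

\subsection{The lower bound}

We need an elementary inequality. If $t_1,\dots,t_N>0$ have sum $S$, then
\begin{equation}\label{logsum}
\sum_{k=1}^N\ln(1+t_k^2)\ge\min\left\{\ln\frac S2,\ \frac{S^2}{8N}\right\}.
\end{equation}
Indeed, if the terms with $t_k\ge1$ add up to at least $S/2$, then $\prod(1+t_k^2)\ge S/2$. Otherwise the remaining terms add up to at least $S/2$. For these $\ln(1+t_k^2)\ge t_k^2/2$, and the Cauchy--Schwarz inequality applies.

Let $A\ge\max\{1,(384\gamma)^2\}$ be a power of $2$. In the next lemma $s_k$ measures the progress that the stepsizes make near the solution.

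\begin{Lemma}\label{lem:progress}
Let $W$ be unbounded and let $\{\lambda_k\}$ be admissible. Suppose that a real sequence $\{s_k\}$ satisfies
\begin{equation}\label{clock}
s_{k+1}-s_k\le\min\{1,\ 2\gamma\lambda_ks_{k+1}\}
\end{equation}
and $s_k\ge65A\,\nu(k)$ for all large $k$. Then there is an escape sequence.
\end{Lemma}

\begin{proof}
\emph{Step 1: dividing the iterations.} Since $s_k\to\infty$, we may define $k_i=\min\{k:s_k\ge2i\}$. For large $i$, \eqref{clock} gives $2i\le s_{k_i}<2i+1$, so $k_i<k_{i+1}$. Call $[k_i,k_{i+1})$ the $i$-th \emph{period}. In it we have $s_{k+1}<2i+3\le3i$. Summing \eqref{clock} yields
\begin{equation}\label{period}
1<s_{k_{i+1}}-s_{k_i}\le6\gamma i\sum_{k_i\le k<k_{i+1}}\lambda_k.
\end{equation}

Let $j_0\ge A$ be a large power of $2$, and let $j$ run through $j_0,2j_0,4j_0,\dots$. \emph{Stage} $j$ consists of the periods with $16j\le i<32j$. We have $\nu(k_{32j})\le(64j+1)/(65A)\le j/A$, and hence
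\begin{equation}\label{stage}
k_{32j}\le\kappa_{j/A}\le\kappa_j/A.
\end{equation}
So at least $8j$ of the $16j$ periods of stage $j$ have length at most $\kappa_j/(8Aj)$. Call these periods \emph{short}.

\medskip\noindent\emph{Step 2: a comparison sequence.} Define an increasing sequence by
$$y_{k_{16j_0}}=v_{2j_0},\qquad y_{k+1}=y_k+\tfrac12\ln\left(1+\tfrac14\lambda_k^2L(y_k)^2\right).$$
We claim that $y_k\ge v_{2j}$ at the start of each stage $j$. This holds for $j_0$. Assume it for $j$, and consider a short period of stage $j$, of length $N$, at whose start $y_k\ge v_n$ with $n\ge2j$. Put $t_k=\frac12\lambda_kv_nW_n$ for $k$ in this period. By \eqref{period}, the sum $S$ of these numbers satisfies
$$S\ge\frac{v_{2j}W_n}{384\gamma j}\ge\frac{W_n}{192\gamma}.$$
Since $W_n\to\infty$, we have $\ln(S/2)\ge\ell_n/2$ if $j_0$ is large. By \eqref{vfacts}, $v_{2j}^2\ge v_j\cdot j\ell_j$. Therefore
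$$\frac{S^2}{8N}\ge\frac{v_j\,j\ell_jW_n^2}{(384\gamma j)^2}\cdot\frac{Aj}{v_jW_j^2}\ge\ell_j\frac{W_n^2}{W_j^2}\ge\ell_n,$$
where the last inequality holds because $\ln(e+w)/w^2$ decreases in $w$. By \eqref{logsum}, $y_k$ increases by at least $\ell_n/4$ during the period.

Four short periods therefore raise the lower bound for $y_k$ from $v_n$ to $v_{n+1}$, and $8j$ short periods raise it from $v_{2j}$ to $v_{4j}$. This is the claim for stage $2j$. In particular $y_k\to\infty$.

\medskip\noindent\emph{Step 3: the term $-2\gamma\lambda_k$.} Put $\delta_k=2\gamma^2/L(y_k)^2$. By \eqref{stage} and Step 2, the sum of $\delta_k$ over stage $j$ is at most $2\gamma^2\kappa_j/(v_jW_j)^2\le2\gamma^2/j$. Since $j$ runs through powers of $2$, the series $\sum\delta_k$ converges. Define $z_k=y_k+\sum_{l\ge k}\delta_l$. From $z_k\ge y_k$ and $2\gamma\lambda_k\le\delta_k+\frac12\lambda_k^2L(y_k)^2$ we get
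\begin{equation}\label{correction}
1-2\gamma\lambda_k+\lambda_k^2L(z_k)^2\ge(1-\delta_k)\left(1+\tfrac14\lambda_k^2L(y_k)^2\right).
\end{equation}
For large $k$ we have $\frac12\ln(1-\delta_k)\ge-\delta_k$. Hence $\Delta_k(z_k)\ge y_{k+1}-y_k-\delta_k=z_{k+1}-z_k$, and $\{z_k\}$ is an escape sequence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}{\rm(ii)}]
Apply Lemma \ref{lem:orthant} with $\sigma(r)=1$ for $r>0$, and start at $e_1$. This problem is in $\cP(g)$, it has $M=1$, and $r_k>0$ for all $k$. Put $s_k=(\gamma r_k)^{-2}$ and $h_k=\gamma\lambda_k$. For large $k$, \eqref{exact} becomes
$$\frac1{s_{k+1}}=\frac{(1-h_k)^2}{s_k}+h_k^2.$$
The Cauchy--Schwarz inequality gives $1=((1-h_k)+h_k)^2\le(s_k+1)/s_{k+1}$. Also $s_k\ge(1-h_k)^2s_{k+1}\ge(1-2h_k)s_{k+1}$. Thus \eqref{clock} holds.

If $W$ is bounded, then $\kappa_n=O(n)$, so $\nu(k)\ge ck$ for some $c>0$ depending only on $W$. Since $s_k\le k+O(1)$, assertion (ii) holds with $c_1=\sqrt c/\gamma$.

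If $W$ is unbounded, let $c_1=1/(\gamma\sqrt{65A})$. Either the problem above satisfies (ii), or $s_k\ge65A\,\nu(k)$ for all large $k$. In the second case Lemma \ref{lem:progress} and Theorem \ref{thm:reduction} provide a strongly monotone problem in $\cP(g)$ with $M=0$ and $r_k\to\infty$. That problem satisfies (ii).
\end{proof}

\subsection{Consequences}

\begin{Corollary}
Some admissible sequence gives $\|x_k-x^*\|=O(k^{-1/2})$ for every problem in $\cP(g)$ and every starting point if and only if $g(r)=O(r\ln r)$.
\end{Corollary}

\begin{proof}
If $W$ is bounded, then $\nu(k)\ge ck$. Otherwise $\kappa_n/n\to\infty$, so $\nu(k)=o(k)$. Apply Theorem \ref{thm:rate}.
\end{proof}

Table \ref{table} lists other cases. In each row $g(r)/(r\ln r)$ is non-decreasing for large $r$, which is all that matters. The second column follows from the definition of $\ell_n$, the third by summation, and the last from the definition of $\nu$. The symbol $\asymp$ means equality up to constant factors, and $\log^*t$ is the number of times the logarithm must be applied to $t$ to reach a value at most $1$.

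\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|c|}
\hline
Growth $g(r)$ & Order of $v_{n+1}-v_n$ & Size of $v_n$ & Optimal rate\\
\hline
$r\ln r$ & $1$ & $v_n\asymp n$ & $k^{-1/2}$\\
$r\ln r\ln\ln r$ & $\ln\ln v_n$ & $v_n\asymp n\ln\ln n$ & $k^{-1/2}\ln k\sqrt{\ln\ln k}$\\
$r(\ln r)^q$, $q>1$ & $\ln v_n$ & $v_n\asymp n\ln n$ & $k^{-1/(4q-2)}\sqrt{\ln k}$\\
$r\exp((\ln r)^\theta)$, $0<\theta<1$ & $v_n^\theta$ & $v_n\asymp n^{1/(1-\theta)}$ & $(\ln k)^{-(1-\theta)/(2\theta)}$\\
$r^m$, $m>1$ & $v_n$ & $\ln v_n\asymp n$ & $(\ln\ln k)^{-1/2}$\\
$r2^r$ & $e^{v_n}$ & $\log^*v_n\asymp n$ & $(\log^*k)^{-1/2}$\\
\hline
\end{tabular}
\caption{The order of $\nu(k)^{-1/2}$, the best rate of Algorithm \ref{alg} on $\cP(g)$.}
\label{table}
\end{table}

\begin{Remark}
For every $c>0$, the sequence $s_k=c\sum_{l<k}\lambda_l$ satisfies \eqref{clock} for large $k$. So if $W$ is unbounded, every sequence that solves $\cP(g)$ has
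$$\liminf_{k\to\infty}\frac1{\nu(k)}\sum_{l<k}\lambda_l=0.$$
For polynomial growth, the partial sums of the stepsizes must be $o(\ln\ln k)$ along a subsequence. This slows the method even on the operator $F(x)=\gamma x$.
\end{Remark}

\begin{Remark}
In the third and fifth rows of Table \ref{table}, the divergence supplied by Lemma \ref{lem:progress} already occurs for a locally Lipschitz strongly pseudomonotone operator on $\R^2$. For $r(\ln r)^q$, apply the lemma with $2\gamma$ and $g/2$, which changes $A$ and $\nu$ by bounded factors, and use Proposition \ref{prop:plane}.

For $g(r)=r^m$, choose $\eta\in(0,1)$ with $(m-1)(1-\eta)>\eta$. Write $[x]=\max\{\|x\|,R\}$ with $R\ge1$, and put
$$F(x)=\tfrac34[x]^{m-1}\left([x]^{-\eta}x+Jx\right).$$
Let $\langle F(y),x-y\rangle\ge0$ and $\rho=\max\{[x],[y]\}$. The two estimates in the proof of Proposition \ref{prop:plane} now read
$$\langle F(x),x-y\rangle\ge\tfrac34(1-\eta)[x]^{m-1}\rho^{-\eta}\|x-y\|^2,\qquad[x]\ge\tfrac12\rho^{1-\eta}.$$
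So the problem is in $\cP(g)$ for large $R$. We always have $r_{k+1}\ge\frac34\lambda_kr_k$, and for $r_k\ge R$ we have
$$r_{k+1}^2/r_k^2\ge1-2r_k^{-2\eta}+\tfrac14\lambda_k^2r_k^{2m-2}.$$
In Step 3 take $\delta_k=2e^{-2\eta y_k}$. Its sum over stage $j$ is at most $2\kappa_je^{-2\eta v_{2j}}$, which is $O(1/j)$ because $\ln\kappa_j=O(v_j)$ and $v_{2j}/v_j\to\infty$. When $k$ is large and $\ln r_k\ge z_k$, the quotient $r_{k+1}^2/r_k^2$ is at least the right-hand side of \eqref{correction}, so $\ln r_{k+1}\ge z_{k+1}$. Hence $r_k\to\infty$ from distant starting points.
\end{Remark}

\section{Comparison with related works}

\begin{enumerate}
\item \emph{Hypotheses on the operator.} The convergence theorems in \cite{khanh-vuong,kha-khanh} allow every admissible sequence, and their hypotheses imply at most linear growth. Theorem \ref{thm:pseries} shows exactly how much further each $p$-series goes. Without a growth bound, \cite[Proposition 1]{asi-duchi} and \cite{patel} obtain convergence results for gradient methods when the iterates stay bounded. Lemma \ref{lem:dichotomy} is a statement of that kind, and Theorem \ref{thm:reduction} characterizes when boundedness is guaranteed.

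\item \emph{Counter-examples.} The examples in \cite[Example 4.8]{kha-khanh} and \cite[Example 1]{asi-duchi} concern stepsizes without abrupt drops. By Theorem \ref{thm:rate}(i), for each of the operators $2^{|x|}x$ and $x+x^3$ a single decreasing sequence gives convergence from all starting points. The same holds for every solvable strongly pseudomonotone problem whose operator is bounded on bounded sets: take $W(u)=1+\sup\{\|F(x)\|:x\in K,\ \|x-x^*\|\le e^u\}$.

\item \emph{Stepsizes that use the iterates.} Hai \cite{hai} divides $\lambda_k$ by $\max\{1,\|F(x_k)\|^2\}$. For non-increasing admissible sequences he proves convergence on every solvable strongly pseudomonotone problem whose operator is bounded on bounded sets. If $\lambda_k=c/k$ with $2\gamma c>\max\{1,M^2\}$, then \eqref{basic} gives $r_{k+1}^2\le(1-a/k)r_k^2+c^2/k^2$ for some $a>1$ and all large $k$. Hence $r_k=O(k^{-1/2})$ at any growth. Table \ref{table} therefore measures what is lost by fixing the stepsizes in advance. Related adaptive steps for VIs under relaxed smoothness are studied in \cite{vankov}.

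\item \emph{Design of the stepsizes.} Shifting the index of a stepsize sequence is a known way of stabilizing stochastic approximation \cite{amp}. There the shift is triggered by the iterates and accompanied by a restart, whereas the gaps in \eqref{steps} are prescribed. The weighted summation leading to \eqref{block} is standard; see \cite{lsb}. Prescribed irregular stepsizes have also been used to accelerate gradient descent \cite{silver}, and lower bounds for infinite schedules appear in \cite{tsai}. Those works assume a globally Lipschitz gradient.
\end{enumerate}

\section{Concluding remarks}

With prescribed stepsizes, global convergence of the GPM on $\cP(g)$ is decided by the scalar inequality \eqref{escape}. This gave the exact growth threshold for each $p$-series, an integral test for regular stepsizes, and the optimal order of convergence whenever $g(r)/(r\ln r)$ is non-decreasing. The rates are asymptotic: the index from which the upper bound holds depends on the problem and on the starting point. Two questions remain.
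\begin{enumerate}
\item What is the best constant in Theorem \ref{thm:rate}, for example when $g(r)=Cr(\ln r)^q$ with $q>1$?
\item For $q>1$, our divergent examples of growth $r(\ln r)^q$ are either strongly monotone and discontinuous, or continuous and only strongly pseudomonotone. Can faster stepsizes be used when the operator is both continuous and strongly monotone on $\R^n$?
\end{enumerate}

\end{document}
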